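# Linear-Time Random Projections of Flat Vectors in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a random $k\times d$ matrix that can be applied in $(1+\eta)d$ arithmetic operations for every $d\ge k$. Here $\eta>0$ is any fixed constant and $k=O(\varepsilon^{-2}\log n)$ is the Johnson–Lindenstrauss dimension. With probability $1-1/n$, the matrix preserves up to distortion $\varepsilon$ the length of any given vector with $\|x\|_\infty\le c\sqrt{\varepsilon/\log n}\,\|x\|_2$ or with $\|x\|_4\le k^{-1/4}\|x\|_2$. The Lean Walsh transform of Liberty, Ailon and Singer needs both $d\ge k^{2+\delta'}$ and $\|x\|_\infty\le k^{-1/2}d^{-\delta}\|x\|_2$. We remove the first restriction and weaken the second. On their class of vectors, if $d^{1-2\delta}\ge 8k$, our running time drops to $O(d^{1-2\delta})$, which is optimal. The matrix is made of the partial products of sparse orthogonal matrices wired by expanders.

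## 1 Introduction

Many algorithms begin by shortening their input vectors with a random linear map. A random $k\times d$ matrix $\Phi$ is a *random projection* for a set $\chi\subseteq\mathbb R^d$ if

$$\Pr\Big[\,\big|\|\Phi x\|_2^2-\|x\|_2^2\big|>\varepsilon\|x\|_2^2\,\Big]\le 1/n\qquad\text{for every }x\in\chi. \tag{1}$$

Johnson and Lindenstrauss [1] showed that $k=O(\varepsilon^{-2}\log n)$ rows suffice for $\chi=\mathbb R^d$. We ask for which $\chi$, $k$ and $d$ this number of rows is compatible with computing $\Phi x$ in $O(d)$ operations.

Fast projections for $\chi=\mathbb R^d$ began with Ailon and Chazelle [2]. Ailon and Liberty [3] reached time $O(d\log k)$ for $k\le d^{1/2-\delta}$. Restricted isometries give time $O(d\log d)$ without that restriction, but use polylogarithmically more rows [4, 5]. The constructions of [6, 7, 8] keep the optimal number of rows, and take time $O(d\log d)$ as long as $\log n$ is below roughly $\varepsilon\sqrt d$.

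Linear time has been obtained by restricting $\chi$. Liberty, Ailon and Singer [9] used Lean Walsh matrices for unit vectors with $\|x\|_\infty\le k^{-1/2}d^{-\delta}$. They finish with the transform of [3], and therefore need $d\ge k^{2+\delta'}$. Feature hashing also takes linear time, and Freksen, Kamma and Larsen [10] determined its $\ell_\infty$ threshold. For constant $\varepsilon$ and $k$ buckets, this threshold is only of order $1/k$.

Here we obtain linear time for **every** $k\le d$, on a set larger than that of [9]. Fix $2<r\le3$ and let $p=\lceil\log n\rceil$. Let $x_1^*\ge x_2^*\ge\cdots$ be the absolute values of the entries of $x$, and put

$$\nu(x)=\Big(\frac1p\sum_{j\le p}(x_j^*)^r\Big)^{1/r}\le\|x\|_\infty,\qquad 
\chi=\Big\{x:\ \nu(x)\le c\sqrt{\varepsilon/\log n}\;\|x\|_2\Big\}. \tag{2}$$

Theorem 4.2 gives a random projection for this set that costs $(1+\eta)d$ operations. The constant $c$ and the constant in $k$ depend only on $r$ and $\eta$. Theorem 4.3 determines the optimal cost for still flatter vectors.

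| | Range of $k$ | Application time | $x\in\chi$ if $\lVert x\rVert_2=1$ and |
|---|---|---|---|
| Ailon, Liberty [3] | $k\le d^{1/2-\delta}$ | $O(d\log k)$ | no condition |
| Hashing to $k$ buckets [10] | $k\le d$ | $O(d)$ | $\lVert x\rVert_\infty\le c\sqrt\varepsilon\min\{\frac{\log(2/\varepsilon)}{\log n},\frac1{\sqrt{\log n}}\}$ |
| Lean Walsh [9] | $k^{2+\delta'}\le d$ | $O(d)$ | $\lVert x\rVert_\infty\le k^{-1/2}d^{-\delta}$ |
| Theorem 4.2 | $k\le d$ | $(1+\eta)d$ | $\lVert x\rVert_\infty\le c\sqrt{\varepsilon/\log n}$, or $\lVert x\rVert_4\le k^{-1/4}$ |
| Theorem 4.3 | $8k\le d^{1-2\delta}$ | $\Theta(d^{1-2\delta})$ | $\lVert x\rVert_\infty\le k^{-1/2}d^{-\delta}$ |

*Table 1: Random projections with $k=\Theta(\varepsilon^{-2}\log n)$ rows.*

One may also hash to many more than $k$ buckets and then apply a fast transform. By [10], the resulting threshold can exceed ours when $\log n=O(\log^2d)$, by a factor $O(\sqrt{\log d})$. Our gain is for larger $n$, up to $n=e^{\Omega(d)}$.

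Like [9], we first find a condition under which a fixed matrix projects well (Section 2). Section 3 defines our matrices, which we call *relay transforms*. They hold a state of $k$ numbers, and alternate between adding the next $k$ input coordinates to it and mixing it by a sparse orthogonal matrix. Section 4 verifies the condition. The main step runs a Gaussian vector through the mixing steps and examines it both forward and backward in time.

**Notation.** We write $y_S$ for $y$ with its entries outside $S$ set to zero, and $\operatorname{top}_s(y)=y_1^*+\dots+y_s^*$. Let $H_N(s)=s\log(eN/s)$, with $H_N(0)=0$. On $[0,N]$ this function is concave, increasing and at least $s$, and $\binom Ns\le e^{H_N(s)}$. We write $\|Z\|_{L^m}=(\mathbb E|Z|^m)^{1/m}$. We often use Maclaurin's inequality: the product of $s$ numbers, drawn without replacement from a nonnegative list, has expectation at most the $s$-th power of the mean of the list.

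## 2 Norm concentration for dispersive matrices

Let $q=r/(r-1)\in[3/2,2)$. Let $\Pi$ be a uniformly random permutation matrix and $D$ an independent diagonal matrix of random signs. We study $AD\Pi$ for a fixed matrix $A$.

**Definition 2.1.** Let $2\le p\le k$. A $k\times d$ matrix $A$ is *$(B,p)$-dispersive* if its columns have unit length, $AA^T=(d/k)I$, and

$$\|(A^Tz)_S\|_q^q\le B\big(m+H_d(|S|)\big) \tag{3}$$

for all $m\in[p,k]$, all $z$ with $\|z\|_2^2\le m$, and all $S\subseteq[d]$.

In this section $\lesssim$ hides constants that depend only on $B$.

**Theorem 2.1.** *If $A$ is $(B,p)$-dispersive and $4\mid d$, then every $x\in\mathbb R^d$ satisfies*

$$\Big\|\,\|AD\Pi x\|_2^2-\|x\|_2^2\Big\|_{L^p}\lesssim\sqrt{p/k}\,\|x\|_2^2+p\,\nu(x)^2 .$$

For the proof, put

$$K=d/k,\qquad\theta=\sqrt{p/k},\qquad R=\sqrt{pk},\qquad\rho=R/d=\theta/K,\qquad H=H_d .$$

Let $\mathcal U_s$ be the set of vectors in $\{0,\pm1\}^d$ with $s$ nonzero entries. Apply (3) with $m=\min\{k,p+H(s)\}$ and use $|t|\le1+|t|^q$. This gives

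$$\beta(s):=\max_{u\in\mathcal U_s}\|Au\|_2=\max_{\|v\|_2=1}\operatorname{top}_s(A^Tv)\lesssim\sqrt{p+H(s)}+\frac{H(s)}{\sqrt k}. \tag{4}$$

**Definition 2.2.** A random vector $\xi\in\mathbb R^d$ is *scattered* on $J\subseteq[d]$ if it is obtained by placing a fixed list of $|J|$ numbers on $J$, in uniformly random order and with independent random signs. It vanishes outside $J$. Such a vector is

- *light* if $\|\xi\|_\infty\le1$ and $\|\xi\|_2^2\le R$;
- *heavy* if it has at most $p$ nonzero entries and $\|\xi\|_r^r\le p$.

By Hölder's inequality, a heavy vector has $\|\xi\|_2^2\le p$.

**Lemma 2.1 (Talagrand [11]; Adamczak, Chafaï and Wolff [12, Theorem 3.1]).** *Let $f$ be convex and $\lambda$-Lipschitz. Let $Z$ be a uniform sign vector, or a uniformly permuted fixed vector with entries in $[0,1]$. Then $\Pr[|f(Z)-\mathbb Ef(Z)|\ge t]\le2e^{-c_0t^2/\lambda^2}$ for an absolute constant $c_0>0$.*

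For a light $\xi$, apply this first to the permutation with the signs fixed. The conditional mean is a convex $\lambda$-Lipschitz function of the signs, so the lemma applies to it as well. Hence

$$\|f(\xi)-\mathbb Ef(\xi)\|_{L^p}\lesssim\lambda\sqrt p. \tag{5}$$

**Lemma 2.2 (Clipping).** *Let $m\ge0$, and let $\varphi$ be nonnegative and nonincreasing. If $\operatorname{top}_s(a)\le m+s\varphi(s)$ for all $s$, then $a=w+h$, where $\|h\|_1\le m$ and, for all $j$, $|w_j|\le|a_j|$ and $w_j^*\le\varphi(j)$.*

*Proof.* If $\|a\|_1\le m$, take $w=0$. Otherwise choose $t\in(0,\|a\|_\infty]$ with $\sum_j(|a_j|-t)_+=m$, and let $w$ be $a$ clipped to $[-t,t]$. Let $j_0\ge1$ be the number of entries with $|a_j|\ge t$. For $j\ge j_0$,
$$jw_j^*\le\operatorname{top}_j(w)=\operatorname{top}_j(a)-m\le j\varphi(j).$$
For $j<j_0$ we have $w_j^*=w_{j_0}^*\le\varphi(j_0)\le\varphi(j)$. ∎

We begin with linear forms. For $m\in[p,k]$ define $N_m=m/\rho$, $\ell_m(s)=\log(e+N_m/s)$, and

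$$\|a\|_{(m)}=\max\Big\{\frac{\|a\|_2}{\sqrt{N_m}},\ \max_{1\le s\le d}\frac{\operatorname{top}_s(a)}{m+s\,\ell_m(s)}\Big\}.$$

**Lemma 2.3.** *Let $\xi$ be scattered on at least $d/4$ positions, and let $m\in[p,k]$.*

*(i) If $\xi$ is light, then $\|\langle a,\xi\rangle\|_{L^m}\lesssim m\|a\|_{(m)}$ for all $a\in\mathbb R^d$.*

*(ii) If $\xi$ is light or heavy, then $\|\langle z,A\xi\rangle\|_{L^m}\lesssim\sqrt m\,\|z\|_2$ for all $z\in\mathbb R^k$.*

*Proof.* Write $N=N_m$ and $\ell=\ell_m(s)$. We use the fact that $\mathbb Ee^{|Z|}\le e^{O(m)}$ implies $\|Z\|_{L^m}=O(m)$.

(i) Since $|\xi_j|\le1$, we have $\cosh(a_j\xi_j)\le1+\xi_j^2(\cosh a_j-1)$. Maclaurin's inequality gives $\mathbb E\prod_{j\in S}\xi_j^2\le(4\rho)^{|S|}$. Averaging over the signs and expanding the product yields

$$\mathbb Ee^{\langle a,\xi\rangle}\le\exp\Big(4\rho\sum_j(\cosh a_j-1)\Big). \tag{6}$$

Suppose $\|a\|_{(m)}=1$, and write $a=w+h$ by Lemma 2.2 with $\varphi=\ell_m$. Then
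$$\sum_j\big(\cosh(w_j/2)-1\big)\le\sum_{j\le N}\sqrt{e+N/j}+\sum_{j>N}(w_j^*)^2\lesssim N.$$
Also $|\langle h,\xi\rangle|\le m$ and $\rho N=m$. So (6), applied to $\pm w/2$, gives $\mathbb Ee^{|\langle a,\xi\rangle|/2}\le e^{O(m)}$.

(ii) Assume $\|z\|_2^2=m$ and let $a=A^Tz$.

For light $\xi$ it suffices to show $\|a\|_{(m)}\lesssim1$. We have $\|a\|_2^2=Km\le N$, and by (4),
$$\operatorname{top}_s(a)\lesssim m+\sqrt{mH(s)}+\sqrt{m/k}\;H(s).$$
Put $\lambda=\max\{0,\log(R/m)\}$. Since $d/N=R/m$, we have $H(s)\le2s\ell+s\lambda$. From $\lambda\le\log(k/m)$ we get $\sqrt{m/k}\,H(s)\lesssim s\ell$. From $R/m\le1/\theta\le1/\rho=N/m$ we get $\lambda\le\log(N/m)\le\ell+s/m$, and so $mH(s)\le3ms\ell+s^2$. Thus $\operatorname{top}_s(a)\lesssim m+s\ell$.

For heavy $\xi$, apply Lemma 2.2 and (3) to the vector $(|a_j|^q/B)_j$. This gives a vector $w$ with $w_j^*\le\log(ed/j)$. Let $S$ be the support of $\xi$. By Young's inequality,
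$$|\langle a,\xi\rangle|\le\sum_{j\in S}\big(|\xi_j|^r+|a_j|^q\big)\le p+Bm+B\sum_{j\in S}|w_j| .$$
Maclaurin's inequality finishes the proof:
$$\mathbb E\exp\Big(\frac12\sum_{j\in S}|w_j|\Big)\le\Big(\frac4d\sum_{j\le d}\sqrt{ed/j}\Big)^{p}\le(8\sqrt e)^p.\qquad∎$$

To pass to quadratic forms we use the standard decoupling argument [13]. Let $\xi$ be scattered on a set $J$ of even size. Split $J$ uniformly at random into equal halves $J',J''$. For distinct $i,j\in J$, the probability that $i\in J'$ and $j\in J''$ does not depend on $i,j$ and is at least $1/4$. The columns of $A$ have unit length, so

$$\Big\|\,\|A\xi\|_2^2-\|\xi\|_2^2\Big\|_{L^m}\le4\max_{J',J''}\big\|\langle A\xi_{J'},A\xi_{J''}\rangle\big\|_{L^m}. \tag{7}$$

Conditioned on which members of the list land in $J'$, the vectors $\xi_{J'}$ and $\xi_{J''}$ are independent and scattered. They are light, or heavy, if $\xi$ is.

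**Lemma 2.4.** *Let $\xi$ be scattered on $d/2$ positions. Then $\big\|\|A\xi\|_2\big\|_{L^p}\lesssim\sqrt R$ if $\xi$ is light, and $\big\|\|A\xi\|_2\big\|_{L^p}\lesssim\sqrt p$ if $\xi$ is heavy.*

*Proof.* Take $m=R$ in the first case and $m=p$ in the second, so that $\|\xi\|_2^2\le m$. Let $M=\big\|\|A\xi\|_2\big\|_{L^{2m}}$. Jensen's inequality for the signs in $J''$ gives $\big\|\|A\xi_{J'}\|_2\big\|_{L^m}\le M$. Apply (7), and then Lemma 2.3(ii) conditionally with $z=A\xi_{J'}$. We get $M^2\lesssim m+\sqrt m\,M$, so $M\lesssim\sqrt m$. ∎

**Lemma 2.5.** *Let $\xi$ be light and scattered on $d/2$ positions, and let $y=A^TA\xi$. Then $\big\|\|y\|_{(p)}\big\|_{L^p}\lesssim1$.*

*Proof.* Write $N=N_p=\theta d=KR$, $\ell=\ell_p(s)$ and $m_s=p+H(s)$. Lemma 2.4 bounds $\|y\|_2/\sqrt N=\|A\xi\|_2/\sqrt R$. It remains to bound the maximum of $\operatorname{top}_s(y)/(p+s\ell)$. We split the values of $s$ into three ranges, and use
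$$\operatorname{top}_s(y)=\max_{u\in\mathcal U_s}\langle Au,A\xi\rangle,\qquad m_s\le p+2s\ell+s\log(1/\theta).$$

*Range 1: $m_s>k$.* By (4),
$$\operatorname{top}_s(y)\lesssim\frac{m_s}{\sqrt k}\|A\xi\|_2=\sqrt\theta\,m_s\frac{\|A\xi\|_2}{\sqrt R}\lesssim(p+s\ell)\frac{\|A\xi\|_2}{\sqrt R}.$$
Lemma 2.4 applies again.

*Range 2: $m_s\le k$ and $s\le N\sqrt\theta$.* Here $\log(1/\theta)\le2\ell$, so $m_s\le p+4s\ell$. For $u\in\mathcal U_s$ put $Z_u=|\langle Au,A\xi\rangle|/(C_1m_s)$. By (4) and Lemma 2.3(ii), a large constant $C_1$ ensures $\|Z_u\|_{L^{m_s}}\le e^{-3}$. Since $m_s\ge p$ and $|\mathcal U_s|\le e^{2H(s)}$,
$$\mathbb E\max_{s,u}Z_u^p\le1+\sum_s\sum_{u\in\mathcal U_s}\mathbb EZ_u^{m_s}\le1+\sum_{s\ge1}e^{-s}\le2 .$$

*Range 3: $m_s\le k$ and $s>N\sqrt\theta=Kp/\sqrt\theta$.* Here $p\le s$ and $d/s\le\theta^{-3/2}$, so $m_s\lesssim s/\sqrt\theta$. As a function of $\xi$, the quantity $\operatorname{top}_s(y)$ is convex, with Lipschitz constant at most
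$$\sqrt K\beta(s)\lesssim\big(Ks/\sqrt\theta\big)^{1/2}\le s/\sqrt p .$$
Let $f(\xi)$ be the maximum of $\operatorname{top}_s(y)/(s\ell)$ over this range. By (5), it suffices to prove $\mathbb Ef\lesssim1$.

Each row of $A^TA$ has squared length $K$ and entries in $[-1,1]$. So (6) gives $\mathbb E\cosh y_j\le e^{4\theta}$. Hence $V=\sum_j(\cosh y_j-1)$ satisfies $\mathbb EV\lesssim\theta d=N$. For $\ell\ge1$ we have $(|t|-\ell)_+\le2e^{-\ell}(\cosh t-1)$, and here $e^{-\ell}\le s/N$. Therefore $\operatorname{top}_s(y)\le s\ell+2sV/N$, which gives $f\le1+2V/N$. ∎

*Proof of Theorem 2.1.* Scale $x\ne0$ so that $\max\{\nu(x)^2,\|x\|_2^2/R\}=1$. It is enough to prove a bound of $O(p)$.

Apply (7) to $\xi=D\Pi x$ with $m=p$, and condition on which entries land in each half. The two halves are now independent. Each is the sum of a heavy vector, coming from the $p$ largest entries of $x$, and a light vector, coming from the rest. The inner product in (7) thus splits into four terms.

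Three terms have a heavy factor. Condition on that factor. Lemma 2.3(ii) and Lemma 2.4 then bound the term by $O(\sqrt p\cdot\sqrt p)$ in $L^p$. The last term is $\langle A^TA\xi',\xi''\rangle$, with $\xi',\xi''$ independent and light. It is $O(p)$ in $L^p$ by Lemma 2.3(i) and Lemma 2.5. ∎

## 3 Relay transforms

A relay transform is generated by a seed of constant size. Copies of the seed sit at the vertices of an expander, as local codes do in expander codes [14] and in their real analogues [15].

**Definition 3.1.** A *seed* is an orthogonal $b\times b$ matrix $U$, with $4\mid b$, such that
$$\|(Uw)_I\|_q^q\le\tfrac1{16}\|w\|_q^q\quad\text{and}\quad\|(U^Tw)_I\|_q^q\le\tfrac1{16}\|w\|_q^q$$
for all $w\in\mathbb R^b$ and all $I\subseteq[b]$ with $|I|\le4\sqrt b$.

**Fact 3.1.** *A seed exists for every $q\in[3/2,2)$.*

*Proof.* Take $b$ large, $t=\lceil b^{2/3}\rceil\ge4\sqrt b$, and $U$ Haar distributed. For unit vectors $u,v$ we have $\Pr[|\langle u,Uv\rangle|>\lambda]\le2e^{-b\lambda^2/2}$. Take a union bound over the at most $b^{2t}$ pairs of supports of size $t$, and over $1/4$-nets of size $9^t$ on each support. It shows that for some $U$ all $t\times t$ submatrices have norm $O(b^{-1/6}\sqrt{\log b})$.

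Let $\gamma=1/q-1/2\in(0,1/6]$. Write $w=w'+w''$, where $w'$ holds the $t$ largest entries in absolute value. Then $\|w'\|_2\le\|w\|_q$ and $\|w''\|_2\le t^{-\gamma}\|w\|_q$. Hence
$$\|(Uw)_I\|_q\le|I|^\gamma\|(Uw)_I\|_2\le(4\sqrt b)^\gamma\Big(O(b^{-1/6}\sqrt{\log b})+b^{-2\gamma/3}\Big)\|w\|_q .$$
The coefficient tends to zero as $b$ grows. The same argument applies to $U^T$. ∎

Fix a seed, and let $k$ be a multiple of $b$. Divide $[k]$ into consecutive *blocks* of size $b$, and let $W=I_{k/b}\otimes U$. We identify a permutation $P$ of $[k]$ with the matrix that moves coordinate $i$ to position $P(i)$. It defines a $b$-regular bipartite multigraph on two copies of the set of blocks: edge $i$ joins the block of $i$ on the left to the block of $P(i)$ on the right.

**Definition 3.2.** A permutation is *expanding* if the biadjacency matrix of its graph has second singular value at most $3\sqrt b$.

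**Fact 3.2.** *There are $\kappa>0$ and $k_0$, depending only on $b$, such that for $k\ge k_0$ at least a $\kappa$ fraction of all permutations are expanding.*

*Proof.* The graph of a uniform permutation is simple with probability bounded away from zero. Given that it is simple, it is uniform among simple $b$-regular bipartite graphs [16, Section 4.1]. Such a graph has second singular value at most $2\sqrt{b-1}+o(1)$ with probability tending to one [16, Theorem 4]. ∎

**Fact 3.3.** *Let $P$ be expanding and let $S\subseteq[k]$ have $|S|\le k/b^2$. Then $S$ can be partitioned into $I$ and $J$ so that each block contains at most $4\sqrt b$ elements of $I$ and at most $4\sqrt b$ elements of $P(J)$.*

*Proof.* Suppose a nonempty subset of the edges in $S$ touches $n_1$ left and $n_2$ right vertices. Then $n_1,n_2\le k/b^2$. By the expander mixing lemma, the size of the subset is at most
$$b^2n_1n_2/k+3\sqrt{b\,n_1n_2}\le2\sqrt b\,(n_1+n_2).$$
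So some vertex meets between $1$ and $4\sqrt b$ of its edges. Starting from $S$, repeatedly remove the edges at such a vertex. Put them in $I$ if the vertex is on the left, and in $J$ otherwise. ∎

**Definition 3.3.** Let $P_1,P_2,\dots$ be independent and uniform among expanding permutations. The *relay transform* with $L$ layers is the $k\times Lk$ matrix $A$ given by
$$A^Tv=(v_1,\dots,v_L),\qquad v_1=v,\qquad v_{l+1}=WP_lv_l .$$

By Fact 3.2, rejection sampling produces $A$ in expected polynomial time.

**Fact 3.4.** *The columns of $A$ have unit length, $AA^T=L\cdot I$, and $A$ can be applied in at most $2b(L-1)k$ arithmetic operations.*

*Proof.* The matrix consists of $L$ orthogonal matrices side by side, which gives the first two claims. For $y=(y_1,\dots,y_L)$, Horner's rule gives
$$Ay=y_1+P_1^TW^T\big(y_2+P_2^TW^T(y_3+\cdots)\big).$$
Each of the $L-1$ steps costs at most $2bk$ operations. ∎

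## 4 An $\ell_q$ bound for relay transforms

**Theorem 4.1.** *There is a constant $B$, depending only on $q$ and the seed, such that the following holds. For every multiple $k\ge k_0$ of $b$, every $L\ge1$ and every integer $2\le p\le k$, the relay transform is $(B,p)$-dispersive with probability at least $1-e^{-2p}$.*

The point is that $B$ does not depend on $L$. No starting vector can keep many large entries through many layers.

Put $T=25e^b$. We measure the large entries of $z\in\mathbb R^k$ in two ways:

$$X(z)=\max_{S\subseteq[k]}\Big(\|z_S\|_q^q-T\,H_k(|S|)\Big),$$
$$Y(z)=\max_{j\ge0}\ \max_{F\text{ a union of }j\text{ blocks}}\Big(\|z_F\|_q^q-4T\big(H_k(j)+bj\big)\Big).$$

Both are nonnegative, and $X$ is invariant under permutations. The first lemma says that a random permutation rarely gathers large entries into few blocks.

**Lemma 4.1.** *For fixed $z$ and a uniform expanding permutation $P$,*
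$$\mathbb E\exp\Big(\frac{(Y(Pz)-X(z))_+}{2T}\Big)\le\frac2\kappa .$$
*The same holds with $P^T$ in place of $P$.*

*Proof.* By Fact 3.2, it suffices to prove the bound $2$ for an unconditioned uniform permutation. Lemma 2.2 writes $(|z_i|^q)_i=w+h$, with $\|h\|_1\le X(z)$ and $w_i^*\le T\log(ek/i)$. For a fixed union $F$ of $j$ blocks, Maclaurin's inequality gives
$$\mathbb E\exp\Big(\frac1{2T}\sum_{i\in F}(Pw)_i\Big)\le\Big(\frac1k\sum_{i\le k}\sqrt{ek/i}\Big)^{bj}\le(2\sqrt e)^{bj}.$$
Bound the maximum over $F$ by a sum. The expectation in the lemma is then at most
$$\sum_{j}e^{H_k(j)}(2\sqrt e)^{bj}e^{-2H_k(j)-2bj}\le\sum_{j\ge0}e^{-j}\le2 .\qquad∎$$

The second lemma is deterministic. It bounds a layer in terms of its two neighbours.

**Lemma 4.2.** *Let $P$ be expanding, $z=Wz^-$ and $z^+=WPz$. If $\|z\|_2^2\le25k$, then*
$$X(z)\le\tfrac1{16}\big(Y(z^-)+Y(z^+)\big).$$

*Proof.* Assume $X(z)>0$. Let $S$ attain the maximum, and let $s=|S|$. Hölder's inequality gives $Ts\le\|z_S\|_q^q\le s^{1-q/2}(25k)^{q/2}$. Thus $s\le25k/T=ke^{-b}$. In particular $s\le k/b^2$ and $bs\le H_k(s)$.

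Partition $S$ into $I$ and $J$ by Fact 3.3. Apply the seed property of $U$ in each of the at most $s$ blocks that meet $I$. This gives
$$\|z_I\|_q^q\le\tfrac1{16}\big(Y(z^-)+8TH_k(s)\big).$$
Since $Pz=W^Tz^+$, the seed property of $U^T$, applied in the blocks that meet $P(J)$, gives
$$\|z_J\|_q^q\le\tfrac1{16}\big(Y(z^+)+8TH_k(s)\big).$$
Add the two inequalities and subtract $TH_k(s)$. ∎

Lemma 4.1 controls $Y(z^-)$ when the layers are revealed from first to last. To control $Y(z^+)$ we must reveal them from last to first. A Gaussian starting vector permits both orders.

**Lemma 4.3.** *Let $g$ be a standard Gaussian vector in $\mathbb R^k$, independent of $A$, and let $t\ge0$. With probability at least $1-10e^{-t}-e^{-8k}$ over $A$ and $g$, all $S\subseteq[Lk]$ satisfy*
$$\|(A^Tg)_S\|_q^q\le C_2\big(t+H_{Lk}(|S|)\big). \tag{8}$$
*Here $C_2$ depends only on $b$.*

*Proof.* Let $g_1=g$. For $1\le l\le L$ put $g_{l+1}=WP_lg_l$ and
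$$X_l=X(g_l),\qquad\alpha_l=\big(Y(P_lg_l)-X_l\big)_+,\qquad\omega_l=\big(Y(g_l)-X_l\big)_+ .$$
Except with probability $e^{-8k}$ we have $\|g\|_2\le5\sqrt k$. In that case Lemma 4.2 gives
$$X_l\le\tfrac1{16}\big(X_{l-1}+\alpha_{l-1}+X_{l+1}+\omega_{l+1}\big)\qquad(1<l<L).$$
For any $\lambda\ge0$, the inequality remains true when each of its five variables $Z$ is replaced by $(Z-\lambda)_+$. Sum over $l$ and absorb the $X$ terms into the left side:

$$\sum_l(X_l-\lambda)_+\le2X_1+2X_L+\sum_l(\alpha_l-\lambda)_++\sum_l(\omega_l-\lambda)_+ . \tag{9}$$

We use this with $\lambda_j=2T\log(L/j)$ for $j=1,\dots,L$.

*The forward sum.* Reveal $g_1,P_1,P_2,\dots$ in this order. When $P_l$ is about to be revealed, $g_l$ and $\alpha_1,\dots,\alpha_{l-1}$ are known. By Lemma 4.1, the conditional expectation of $\exp((\alpha_l-\lambda_j)_+/2T)$ is at most $1+2j/(\kappa L)$. The product of these variables over $l$ therefore has expectation at most $e^{2j/\kappa}$. Apply Markov's inequality and a union bound over $j$. Except with probability $e^{-t}$,

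$$\sum_l(\alpha_l-\lambda_j)_+\le2T\,(2j/\kappa+j+t)\qquad\text{for all }j. \tag{10}$$

*The backward sum.* Given the permutations, $g_{L+1}$ is a standard Gaussian vector. It is therefore independent of them. Reveal $g_{L+1},P_L,P_{L-1},\dots$ in this order. When $P_l$ is about to be revealed, $g_{l+1}$ and $\omega_{l+1},\dots,\omega_L$ are known, and $P_l$ is independent of everything revealed so far. Since $g_l=P_l^T(W^Tg_{l+1})$ and $X_l=X(W^Tg_{l+1})$, Lemma 4.1 applies to $\omega_l$. So (10) also holds for the $\omega_l$, except with probability $e^{-t}$.

*The end layers.* Both $g_1$ and $g_L$ are standard Gaussian. A standard normal variable $G$ has $\mathbb Ee^{2|G|^q/T}\le2$. Hence
$$\mathbb Ee^{2X_1/T}\le\sum_s\binom ks2^se^{-2H_k(s)}\le\sum_{s\ge0}(2/e)^s\le4,$$
and likewise for $X_L$. Thus $X_1,X_L\le Tt$ except with probability $8e^{-t}$.

Suppose none of these exceptions occurs. Let $S$ have $s\ge1$ elements, $s_l$ of them in layer $l$, and let it meet exactly $j$ layers. By (9), (10) and the concavity of $H_k$,
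$$\|(A^Tg)_S\|_q^q\le\sum_{l:\,s_l>0}\big(X_l+TH_k(s_l)\big)\le j\lambda_j+O(j+t)+TH_{Lk}(s).$$
Finally, $j\log(L/j)+j\le H_{Lk}(j)\le H_{Lk}(s)$. ∎

It remains to pass from a Gaussian vector to all vectors. As in the usual proof of the dual Sudakov inequality [11], we use that a Gaussian vector reaches far in any given direction with a probability that is not too small.

*Proof of Theorem 4.1.* For an integer $m\in[p,k]$, call $A$ *$m$-bad* if some $z$ with $\|z\|_2^2\le m$ and some $S$ satisfy
$$\|(A^Tz)_S\|_q^q>C_2\big(8m+H_{Lk}(|S|)\big).$$
Fix such $A$, $z$ and $S$. By duality there is a vector $u$ supported on $S$, with $\|u\|_r=1$, such that
$$\|(A^Tz)_S\|_q=\langle Au,z\rangle\le\sqrt m\,\|Au\|_2 .$$
With probability $\Pr[G\ge\sqrt m]\ge e^{-2m}$ over $g$, we have $\|(A^Tg)_S\|_q\ge\langle Au,g\rangle\ge\sqrt m\,\|Au\|_2$. In that event (8) fails for $t=8m$.

Lemma 4.3 now gives $\Pr[A\text{ is }m\text{-bad}]\le11e^{-6m}$. The sum over $m\ge p$ is at most $e^{-2p}$. Rounding real $m$ up to an integer proves (3) with $B=16C_2$. Fact 3.4 supplies the other two requirements of Definition 2.1. ∎

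### 4.1 Completing the projection

**Theorem 4.2.** *Fix $2<r\le3$ and $\eta>0$. There are constants $C,c>0$, depending only on $r$ and $\eta$, such that the following holds. Let $0<\varepsilon<1$, $n\ge3$ and $C\varepsilon^{-2}\log n\le k\le d$. Then there is a random $k\times d$ matrix $\Phi$ that satisfies (1) for the set $\chi$ of (2). It can be sampled in expected polynomial time and applied in at most $(1+\eta)d$ arithmetic operations.*

*The set $\chi$ contains every $x$ with $\|x\|_\infty\le c\sqrt{\varepsilon/\log n}\,\|x\|_2$. It also contains every $x$ with $\|x\|_4\le k^{-1/4}\|x\|_2$, and hence every $x$ with $\|x\|_\infty\le k^{-1/2}\|x\|_2$.*

*Proof.* Let $k'$ be the largest multiple of $b$ not exceeding $k$. For large $C$ we have $k'\ge\max\{k/2,k_0,p\}$. Put $\Lambda=\lceil2b/\eta\rceil$ and $L=\lceil d/(\Lambda k')\rceil$. Let $A$ be the $k'\times Lk'$ relay transform, and let $\bar A=[A\ \cdots\ A]$ consist of $\Lambda$ copies of it. Define $\Phi x=\bar AD\Pi x$, where the input is padded with zeros to length $\Lambda Lk'$ and the output to length $k$.

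To compute $\Phi x$, add each of the $d$ input coordinates to, or subtract it from, one of $Lk'$ accumulators. Then apply $A$ once. By Fact 3.4, the total cost is at most $d+2b(L-1)k'\le(1+\eta)d$.

If $A$ is $(B,p)$-dispersive, then $\bar A$ is $(\Lambda B,p)$-dispersive: apply (3) to the part of $S$ in each copy. Now use Theorems 4.1 and 2.1 and Markov's inequality. Except with probability $2e^{-2p}\le1/n$,
$$\big|\|\Phi x\|_2^2-\|x\|_2^2\big|\le C_3\Big(\sqrt{p/k}\,\|x\|_2^2+p\,\nu(x)^2\Big),$$
where $C_3$ depends only on $r$ and $\eta$. For $x\in\chi$, the right side is at most $\varepsilon\|x\|_2^2$ once $c$ is small and $C$ is large.

For the last claims, recall that $\nu(x)\le\|x\|_\infty$. The power mean inequality also gives $\nu(x)\le p^{-1/4}\|x\|_4$. So $\|x\|_4\le k^{-1/4}\|x\|_2$ implies $x\in\chi$, provided $C\ge c^{-4}$. Finally, $\|x\|_4^4\le\|x\|_\infty^2\|x\|_2^2$. ∎

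### 4.2 Flatter vectors and the optimal running time

For flatter vectors, most coordinates need not be read. In this subsection, cost counts both arithmetic operations and coordinates read. The lower bound adapts the standard argument for estimating a mean by sampling [17].

**Theorem 4.3.** *There are absolute constants $C,c>0$ such that the following holds. Let $0<\varepsilon\le1/8$, $n\ge16$, $k=\lceil C\varepsilon^{-2}\log n\rceil\le d/4$, and $8/d\le\tau^2\le c^2\varepsilon/\log n$. The least cost of applying a $k\times d$ random projection for $\{x:\|x\|_\infty\le\tau\|x\|_2\}$ is*
$$\Theta\big(\min\{d,\ kd\tau^2\}\big).$$
*The lower bound holds for every randomized algorithm that estimates $\|x\|_2^2$ as in (1), even an adaptive and nonlinear one.*

*Proof.* For the upper bound, let $M=\lceil2kd\tau^2\rceil\ge k$. We use Theorem 4.2 with $r=3$ and $\eta=1$. If $M\ge d$, it applies directly.

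Otherwise let $\|x\|_2=1$. Form $x'$ by sampling $M$ coordinates without replacement and multiplying them by $\sqrt{d/M}$. Then $\|x'\|_\infty^2\le1/(2k)$ and $\mathbb E\|x'\|_2^2=1$. The Chernoff bound holds for sampling without replacement [18], and gives
$$\Pr\big[\,|\|x'\|_2^2-1|>\varepsilon/3\,\big]\le2e^{-2k\varepsilon^2/27}\le1/(2n).$$
Outside this event, $\|x'\|_\infty\le k^{-1/2}\|x'\|_2$. Apply Theorem 4.2 to $x'$ with parameters $\varepsilon/3$ and $2n$. The cost is $O(M)$.

For the lower bound, let $\sigma=\max\{k,2/\tau^2\}\le d/4$. Draw $x\in\{0,1\}^d$ with independent entries, all of mean $\pi_0=\sigma/d$ or all of mean $\pi_1=(1+8\varepsilon)\pi_0\le1/2$. In each case, $\|x\|_2^2$ is within a factor $1\pm\varepsilon$ of its mean except with probability $1/n$. When it is, $\|x\|_\infty\le\tau\|x\|_2$. Since $(1+\varepsilon)^2<(1-\varepsilon)^2(1+8\varepsilon)$, an estimator distinguishes the two cases with error at most $2/n$ in each.

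Suppose it reads at most $Q$ coordinates. By the chain rule, the Kullback–Leibler divergence between its two transcripts is at most
$$Q\,\frac{(\pi_1-\pi_0)^2}{\pi_1(1-\pi_1)}\le128\,Q\varepsilon^2\pi_0 .$$
The Bretagnolle–Huber inequality [19] says that the two errors of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Therefore
$$Q\ge\frac{d\log(n/8)}{128\,\varepsilon^2\sigma}=\Omega(dk/\sigma)=\Omega\big(\min\{d,kd\tau^2\}\big).\qquad∎$$

The class treated in [9] has $\tau=k^{-1/2}d^{-\delta}$. For that class the optimal cost is thus $\Theta(d^{1-2\delta})$ whenever $d^{1-2\delta}\ge8k$.

## 5 Conclusion and open questions

A dispersive matrix, preceded by a random signed permutation, is a random projection for the set (2). Relay transforms are dispersive at every aspect ratio and take linear time. Together these facts give linear-time projections of flat vectors to dimension $O(\varepsilon^{-2}\log n)$, with no relation between $k$ and $d$ beyond $k\le d$.

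Two limitations remain. First, the constants are very large, since $T$ is exponential in the size of the seed. It would be useful to know whether $2\times2$ rotations suffice. Second, the result does not cover all of $\mathbb R^d$. We do not construct the linear-time preprocessing map asked for in [9]. By Theorem 4.2, a linear-time random isometry that achieves $\|x\|_4\le k^{-1/4}\|x\|_2$ with probability $1-O(1/n)$ would now be enough, for any $k\le d$.
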